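\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\bX}{\mathbf X}
\newcommand{\supp}{\mathcal S}
\newcommand{\PROB}{\mathbb P}
\newcommand{\EXP}{\mathbb E}
\newcommand{\IND}[1]{\mathbb I_{\{#1\}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\gopt}{g_{n,m,\gamma}}

\title{On the Error Rate of OptiNet: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error rate of OptiNet, a compression-based prototype rule for
non-parametric multiclass classification. \citet{KW23} proved that this rule
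attains the minimax rate under the H\"older, strong density and Tsybakov margin
conditions. Here we give a short proof of their theorem, under the same
assumptions and with explicit constants. We first show, using Markov's and
Jensen's inequalities, that voting in the cells of any partition has at most
three times the excess error of any other labeling of the cells, up to a
remainder that depends on the partition only through its smallest cell mass. The
theorem follows by comparing the vote with the Bayes labels of the prototypes.
We then use the same argument to remove a logarithmic factor from the number of
unlabeled samples that the original bound requires.
\end{abstract}

\section{Introduction}

How much of a dataset can a classifier discard without losing accuracy? In the
non-parametric setting there is a natural benchmark. Suppose that the instances
lie in $\R^d$ and satisfy the strong density condition, that the conditional
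probabilities of the labels are $\beta$-H\"older, and that the Tsybakov margin
condition holds with exponent $\alpha\le d/\beta$. Then no rule trained on $n$
samples can guarantee an excess error of smaller order than
$n^{-\beta(1+\alpha)/(2\beta+d)}$ \citep{AT07}. One would like to attain this
rate while storing far fewer than $n$ points.

\paragraph{Prototype learning rules.}
A prototype rule stores a few labeled points and answers each query with the
label of the closest one \citep[Chapter 19]{DGL96}. Proto-NN \citep{GW21} picks
these points at random and labels each by a vote in its Voronoi cell. OptiNet
\citep{KSU16,KSW17,HKSW21} holds the same vote after thinning the points to a
$\gamma$-net. The first main result of \citet[Theorem 1]{KW23} is an error bound
showing that OptiNet meets the benchmark with $O(n^{d/(2\beta+d)})$ prototypes.

Their proof treats the vote as a plug-in rule, as \citet{KK07} did for cubic
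partitions. Each conditional probability is estimated by a cell average, and the
estimation error at each point is split into a stochastic part and a bias. The
stochastic part is handled by Bernstein's inequality and an integration by parts
taken from \citet{DGW18}. The bias needs a further split, because a Voronoi cell
may extend into regions that the net has missed, and these regions distort the
average for the entire cell.

Later work has addressed neighboring questions. \citet{CGTW24} treat cubic
partitions under weaker density assumptions, with an estimation term that stops
improving at $\alpha=1$. \citet{BPS26} obtain pointwise bounds for the regression
versions of OptiNet and Proto-NN by controlling the diameter and the volume of a
cell. Closest to our argument is the analysis of binary Proto-NN by
\citet{GKW26}, who compare the vote with the rule that gives every prototype its
Bayes label. With $m$ prototypes, they bound the difference between the two
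errors by $O(\sqrt{m/n})$. This term does not improve with $\alpha$, and so it
does not lead to the minimax rate.

\paragraph{Main contributions.}
Our first contribution is a short, self-contained proof of the error bound of
Kerem and Weiss in full generality (Theorem~\ref{thm:main}). We use the
comparison rule of \citet{GKW26}, but allow a factor of $3$ in front of its
excess error. In return, the remainder becomes a Laplace transform of the margin,
which decays at the required rate for every $\alpha$ (Lemma~\ref{lem:vote}). This
inequality is the new step. It holds for an arbitrary partition and involves
neither a metric nor smoothness. As a result, the proof has no estimates of the
conditional probabilities, no bias of cell averages, and no bound on the diameter
of a cell.

As a second contribution, we show that the exponential term in the bound can be
dropped as soon as the net is built from $\gamma^{-d}$ unlabeled samples
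(Theorem~\ref{thm:fewer}). The results of Kerem and Weiss on their
post-processing scheme ProtoComp are separate from the error bound and are not
treated here.

The remaining ingredients are known. The lower bound on the mass of a cell and
the bound on the probability of an empty ball are as in \citet{KW23}, and we
reprove them. Trading a leading constant for a faster remainder is a familiar
idea in oracle inequalities \citep{LM12}. Exponential tail bounds of the kind we
use go back to \citet{C52}, and the device of absorbing a linear factor into an
exponential before applying the margin condition appears in \citet{ZL19}.

\section{Problem setup}

Let $(X,Y)$ be a random pair in $\X\times\Y$, where $\X=\R^d$ carries the
Euclidean metric $\rho$ and $\Y=\{1,\dots,M\}$ with $M\ge2$. Write $\mu$ for the
law of $X$ and $P_j(x)=\PROB\{Y=j\mid X=x\}$. A classifier $g:\X\to\Y$ has error
$L(g)=\PROB\{g(X)\ne Y\}$. The Bayes label $g^*(x)$ is the smallest $j$
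maximizing $P_j(x)$, and $L^*=L(g^*)$. The \emph{regret} of label $j$ at $x$ is
\[
D_j(x)=P_{g^*(x)}(x)-P_j(x)\in[0,1].
\]
Since $L(g)=1-\EXP\{P_{g(X)}(X)\}$, we have
\begin{equation}\label{eq:excess}
L(g)-L^*=\int D_{g(x)}(x)\,\mu(dx).
\end{equation}
The learner receives a dataset $\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ of
independent copies of $(X,Y)$.

\paragraph{Notation.}
We write $B_s(x)$ for the open ball with center $x$ and radius $s$, $\supp(\mu)$
for the support of $\mu$, $\IND{\cdot}$ for an indicator, and $\Gamma$ for
Euler's gamma function. Constants hidden by $O$ and $\Omega$ do not depend on
$n$, $m$ or $\gamma$. The proofs are given in the supplementary material that
follows the references.

\subsection{Prototype learning rules}

Given a finite measurable partition of $\X$, the \emph{voting rule} assigns to
each cell $V$ a label $j$ that maximizes
$\sum_{\ell=1}^n\IND{X_\ell\in V,\,Y_\ell=j}$. Ties may be broken in any way.

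OptiNet builds its partition from a sample $\bX'_m=\{X'_1,\dots,X'_m\}$ of
independent copies of $X$, drawn independently of $\D_n$. From this sample alone
it selects, in any measurable way, a \emph{$\gamma$-net} $\bX(\gamma)$: a subset
of $\bX'_m$ whose points are at distance at least $\gamma$ from one another, and
which is maximal with this property. Let $q(x)$ be the prototype in $\bX(\gamma)$
nearest to $x$, with ties going to the smaller index. The level sets of $q$ are
the Voronoi cells, and \textbf{OptiNet}, denoted by $\gopt$, is the voting rule
on these cells.

\section{Error and compression}

We work under the three assumptions of \citet{KW23}.

\begin{definition}
The \emph{strong density condition} \textup{(\textbf{SDC})} holds if $\mu$ has a
density $f$ and there are $\kappa,\nu_0,\gamma_0>0$ such that $f\ge\nu_0$ on
$\supp(\mu)$ and $\mu(B_s(x))\ge\kappa f(x)s^d$ for all $x\in\X$ and
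$0<s\le\gamma_0$.
\end{definition}

Putting $a=\kappa\nu_0$, we use this condition only through
\begin{equation}\label{eq:mass}
\mu(B_s(x))\ge a s^d,\qquad x\in\supp(\mu),\quad 0\le s\le\gamma_0.
\end{equation}
The second assumption is the \emph{H\"older condition}: for some $C>0$ and
$0<\beta\le1$,
\[
|P_j(x)-P_j(x')|\le C\rho(x,x')^\beta,\qquad x,x'\in\X,\quad j\in\Y.
\]

\begin{definition}
The \emph{margin} $\eta(x)=\min_{j\ne g^*(x)}D_j(x)$ is the gap between the two
largest of $P_1(x),\dots,P_M(x)$. The \emph{Tsybakov margin condition} holds if,
for some $\alpha,c^*>0$,
\begin{equation}\label{eq:margin}
\PROB\{\eta(X)\le t\}\le c^*t^\alpha,\qquad 0<t\le1.
\end{equation}
\end{definition}

Taking $t=1$ shows that $c^*\ge1$, so \eqref{eq:margin} in fact holds for all
$t>0$.

\begin{theorem}[\citealp{KW23}, with explicit constants]\label{thm:main}
Suppose that the SDC, the H\"older condition and the Tsybakov margin condition
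hold. Then for all $n,m\ge1$ and $0<\gamma\le\gamma_0$,
\[
\EXP\{L(\gopt)\}-L^*\le
K_1\,(n\gamma^d)^{-\frac{1+\alpha}2}+K_2\,\gamma^{\beta(1+\alpha)}
+3e^{-am\gamma^d},
\]
where $K_1=(M-1)\,c^*\,\Gamma(1+\alpha)\,(2^{d+2}/a)^{(1+\alpha)/2}$ and
$K_2=3c^*(2^{1+\beta}C)^{1+\alpha}$.
\end{theorem}

Kerem and Weiss write the last term as $\exp(-\Omega(m\gamma^d))$. This notation
absorbs our factor $3$, as it absorbs the factor $1+4M^3$ that arises in their
proof. For $\gamma_n=n^{-1/(2\beta+d)}$ and
\begin{equation}\label{eq:oldm}
m\ge a^{-1}\gamma_n^{-d}\log\big(\gamma_n^{-\beta(1+\alpha)}\big),
\end{equation}
all three terms are $O(n^{-\beta(1+\alpha)/(2\beta+d)})$. As for compression, the
proof shows that almost surely every cell has mass at least $a(\gamma/2)^d$.
Hence
\[
\frac{|\bX(\gamma_n)|}{n}\le\frac{2^d}{a n\gamma_n^d}
=O\Big(n^{-\frac{2\beta}{2\beta+d}}\Big).
\]

The proof rests on the observation that two distinct labels cannot both be the
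Bayes label:
\begin{equation}\label{eq:two}
D_i(x)+D_j(x)\ge\eta(x),\qquad i\ne j,\quad x\in\X.
\end{equation}
This inequality is linear, so it can be averaged over a cell of any shape,
however $g^*$ varies inside it. Let $r_i$ and $r_j$ be the average regrets of the
two labels in the cell. If $r_j\le3r_i$, then choosing $j$ instead of $i$ costs
only a constant factor. Otherwise $r_j-r_i\ge(r_i+r_j)/2$, so $j$ trails $i$ by
at least half the average margin, and its chance of winning the vote decays
exponentially in that margin. Jensen's inequality then leads from the average
margin back to $\eta$ itself.

\section{Fewer unlabeled samples}

The logarithm in \eqref{eq:oldm} arises because a point with no unlabeled sample
within distance $\gamma$ is charged the largest possible regret. Typically such a
point has a sample only slightly farther away. Our proof involves distances only
through the distance from a single point to its prototype, so it can take
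advantage of this directly.

\begin{theorem}\label{thm:fewer}
Under the assumptions of Theorem~\ref{thm:main}, for all $n,m\ge1$ and
$0<\gamma\le\gamma_0$,
\[
\EXP\{L(\gopt)\}-L^*=
O\Big((n\gamma^d)^{-\frac{1+\alpha}2}\Big)
+O\Big(\gamma^{\beta(1+\alpha)}\Big)
+O\Big(m^{-\frac{\beta(1+\alpha)}d}\Big).
\]
\end{theorem}

For $m\ge\gamma^{-d}$ the third term is absorbed by the second. Thus
$m=\lceil n^{d/(2\beta+d)}\rceil$ unlabeled samples suffice for the minimax rate.
Compared with \eqref{eq:oldm}, this saves a factor of order $\log n$, both in $m$
and in the $O(nm)$ bound on the construction time.

\begin{remark}
The proofs use no Euclidean structure. Both theorems hold in any separable metric
space, with \eqref{eq:mass} for some $d>0$ in place of the SDC.
\end{remark}

\section{Conclusion}

The error rate of OptiNet follows from two separate facts. Voting in cells of
large mass is nearly as accurate as any labeling of those cells, and the Bayes
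labels of the prototypes form an accurate labeling. The first fact needs only the
separation of the net, and the second only its maximality. For Proto-NN, the
fast estimation term $(m/n)^{(1+\alpha)/2}$ is conjectured by \citet{GKW26}. Our
argument does not settle that conjecture, since without separation the cells can
have arbitrarily small mass.

\newpage
\appendix
\part*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}

We use the following lemma, which is proved at the end of this section. It makes
no assumption on the distribution of $(X,Y)$ beyond the masses of the cells.

\begin{lemma}\label{lem:vote}
Let $\ve>0$, and fix a finite measurable partition of $\X$ in which every cell
$V$ satisfies $n\mu(V)\ge4/\ve^2$. Let $g_n$ be the voting rule on this
partition, and let $h$ be any fixed classifier that is constant on each cell.
Then
\[
\EXP\{L(g_n)\}-L^*\le
3\big(L(h)-L^*\big)+(M-1)\,\ve\,\EXP\big\{e^{-\eta(X)/\ve}\big\}.
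\]
\end{lemma}

Almost surely, all prototypes lie in $\supp(\mu)$. They are at least $\gamma$
apart, so each cell contains the open ball of radius $\gamma/2$ around its
prototype and, by \eqref{eq:mass}, has mass at least $a(\gamma/2)^d$. We may
therefore apply Lemma~\ref{lem:vote}, conditionally on $\bX'_m$, with
\[
\ve=\Big(\frac{2^{d+2}}{an\gamma^d}\Big)^{1/2}
\qquad\text{and}\qquad h(x)=g^*(q(x)).
\]
By Fubini's theorem and \eqref{eq:margin},
\[
\ve\,\EXP\big\{e^{-\eta(X)/\ve}\big\}
=\int_0^\infty e^{-t/\ve}\,\PROB\{\eta(X)\le t\}\,dt
\le c^*\,\Gamma(1+\alpha)\,\ve^{1+\alpha}.
\]
Averaging over $\bX'_m$, we obtain
\begin{equation}\label{eq:reduction}
\EXP\{L(\gopt)\}-L^*\le
K_1(n\gamma^d)^{-\frac{1+\alpha}2}+3\big(\EXP\{L(h)\}-L^*\big).
\end{equation}

It remains to bound the error of $h$. Fix $x\in\supp(\mu)$ and let $R(x)$ be its
distance to $\bX'_m$. By \eqref{eq:mass},
\begin{equation}\label{eq:empty}
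\PROB\{R(x)>s\}\le\big(1-\mu(B_s(x))\big)^m\le e^{-ams^d},
\qquad 0\le s\le\gamma_0.
\end{equation}
By maximality of the net, every point of $\bX'_m$ is within $\gamma$ of a
prototype, so $\rho(x,q(x))\le\gamma+R(x)$. The function
$z\mapsto P_{g^*(x)}(z)-P_{h(x)}(z)$ is non-positive at $z=q(x)$ and equals
$D_{h(x)}(x)$ at $z=x$. The H\"older condition thus gives
$D_{h(x)}(x)\le2C(\gamma+R(x))^\beta$. Moreover, a non-zero regret is at least
$\eta(x)$. Hence, writing $b(s)=2C(\gamma+s)^\beta$,
\begin{equation}\label{eq:pointwise}
D_{h(x)}(x)\le b(s)\,\IND{\eta(x)\le b(s)}+\IND{R(x)>s}
\qquad\text{for all } s\ge0.
\end{equation}
Set $s=\gamma$, take expectations and integrate over $x$. By \eqref{eq:excess},
\eqref{eq:margin} and \eqref{eq:empty},
\[
\EXP\{L(h)\}-L^*\le c^*\big(2C(2\gamma)^\beta\big)^{1+\alpha}+e^{-am\gamma^d}.
\]
Substituting this into \eqref{eq:reduction} proves the theorem. \qed

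\subsection{Proof of Lemma \ref{lem:vote}}

Fix a cell $V$. Let $i$ be its label under $h$, let $J$ be the winner of its
vote, and put
\[
r_j=\EXP\{D_j(X)\mid X\in V\}\in[0,1],
\qquad \theta=(n\mu(V))^{-1/2}\le\ve/2.
\]
We first check that for $j\ne i$,
\begin{equation}\label{eq:chernoff}
\PROB\{J=j\}\le e^{1-(r_j-r_i)/\theta}.
\end{equation}
If $\theta>1$, the right-hand side exceeds $1$, so assume $\theta\le1$. The
variables $W_\ell=\IND{X_\ell\in V}(\IND{Y_\ell=j}-\IND{Y_\ell=i})$ are i.i.d.,
with $|W_1|\le1$, $\EXP\{W_1\}=-\mu(V)(r_j-r_i)$ and $\EXP\{W_1^2\}\le\mu(V)$.
The event $J=j$ implies $\sum_\ell W_\ell\ge0$. By Markov's inequality and the
bound $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\PROB\{J=j\}\le\big(\EXP\{e^{\theta W_1}\}\big)^n
\le\exp\Big(n\mu(V)\big(\theta^2-\theta(r_j-r_i)\big)\Big),
\]
which is \eqref{eq:chernoff} because $n\mu(V)=\theta^{-2}$.

Next, the inequality $u\le e^{u-1}$, valid for all real $u$, gives
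$r_j-3r_i\le2\theta\,e^{(r_j-3r_i)/(2\theta)-1}$. Combining this with
\eqref{eq:chernoff}, we get for $j\ne i$
\[
(r_j-3r_i)\,\PROB\{J=j\}
\le2\theta\,e^{-(r_i+r_j)/(2\theta)}
\le\ve\,e^{-\EXP\{\eta(X)\mid X\in V\}/\ve}
\le\ve\,\EXP\big\{e^{-\eta(X)/\ve}\mid X\in V\big\}.
\]
The second step uses $2\theta\le\ve$ and \eqref{eq:two}, and the third is
Jensen's inequality. For $j=i$ the left-hand side is non-positive. Summing over
$j\in\Y$ yields
\[
\EXP\{r_J\}\le3r_i+(M-1)\,\ve\,\EXP\big\{e^{-\eta(X)/\ve}\mid X\in V\big\}.
\]
Multiply by $\mu(V)$ and sum over the cells. By \eqref{eq:excess}, the result is
the claimed inequality. \qed

\section{Proof of Theorem \ref{thm:fewer}}

We keep the notation of the previous section and put $p=\beta(1+\alpha)$. By
\eqref{eq:reduction}, it suffices to show that
$\EXP\{L(h)\}-L^*=O(\gamma^p+m^{-p/d})$. As in the treatment of the approximation
error by \citet{GKW26}, we pass from the nearest-neighbor distance to a variable
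whose law does not depend on $x$.

Let $Z\ge0$ satisfy $\PROB\{Z>s\}=e^{-ams^d}$ for all $s\ge0$. Fix
$x\in\supp(\mu)$. By \eqref{eq:empty}, $\min\{R(x),\gamma_0\}$ is stochastically
dominated by $Z$. The function $s\mapsto b(s)\IND{\eta(x)\le b(s)}$ is
non-decreasing, so \eqref{eq:pointwise} with $s=\min\{R(x),\gamma_0\}$ gives
\[
\EXP\{D_{h(x)}(x)\}\le
\EXP\big\{b(Z)\,\IND{\eta(x)\le b(Z)}\big\}+e^{-am\gamma_0^d}.
\]
Integrating over $x$, and using Fubini's theorem and \eqref{eq:margin},
\[
\EXP\{L(h)\}-L^*\le c^*(2C)^{1+\alpha}\,\EXP\{(\gamma+Z)^p\}+e^{-am\gamma_0^d}.
\]
Since $amZ^d$ is a standard exponential variable,
\[
\EXP\{(\gamma+Z)^p\}\le2^p\big(\gamma^p+\Gamma(1+p/d)\,(am)^{-p/d}\big).
\]
Finally, $e^{-am\gamma_0^d}=O(m^{-p/d})$, which completes the proof. \qed

\end{document}
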